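# Transformers Stay Stable: Size-Independent Gradient Bounds throughout the Depth-µP Ball, for Smooth Activations and Bounded Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal propagation theory explains why an $N$-layer transformer with residual scale $N^{-1/2}$ is stable at initialization. It relies on independence between weights and signals, which training destroys. We prove that stability survives without this independence. We consider Pre-LN and Post-LN transformers without dropout, with a smooth activation, and with bounded attention heads, such as heads of fixed dimension with normalized queries, keys and values. Let the depth exceed a constant and the width be at least $\log N$. With high probability over the initialization, every change of the weight matrices by at most $B/\sqrt N$ in operator norm, where $1\le B\le N^{1/100}$, leaves all inter-layer Jacobians and their inverses bounded by $e^{CB}$ on every normalized input. The constant $C$ does not depend on depth, width, context length or mask. This ball contains the trajectories of Muon, Adam and clipped SGD with Depth-µP step sizes of total size $O(B)$. Gradients are also equicontinuous on the ball, up to an error that vanishes with depth, which gives a size-independent descent guarantee. For wide feed-forward stacks, the exponential dependence on $B$ is attained, and with ReLU the same ball contains weights that amplify a gradient by $\exp(\Omega(N^{1/6}))$.

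## 1 Introduction

Vanishing gradients, exploding gradients and rank collapse limit the depth of transformers. A common remedy multiplies each residual branch by a small factor $\beta$. Kedia et al. (2024) computed forward and backward moments through a whole transformer and derived DeepScaleLM, which takes $\beta^2=k/N$. They identified this as the scale at which both the gradient bound and the sensitivity to the parameters are independent of depth.

Their calculation concerns initialization. Once the branch and the skip connection become correlated, their Post-LN bound requires the much smaller scale $\beta^2\le k/N^2$. They nevertheless trained with $\beta^2=k/N$ and saw the gradient remain conserved.

Later theory has the same gap. Depth-independent Lipschitz and smoothness bounds are known for $\beta\asymp1/N$ (Large et al., 2024; Wong et al., 2026). For transformers with $\beta\asymp N^{-1/2}$, a recent stability analysis covers one gradient step, at infinite width and fixed context length (Yao et al., 2026).

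The obstacle is that $N$ branches of size $N^{-1/2}$ could together amplify a gradient by $e^{\Theta(\sqrt N)}$. Stability depends on cancellation between layers. An optimizer has seen all the weights and can move every hidden state by order one, so it might undo this cancellation.

We prove that it cannot, for smooth activations and bounded heads, as long as each matrix moves by $O(N^{-1/2})$. This is the update size prescribed by Depth-µP (Yang et al., 2024; Bordelon et al., 2024). A single event, determined by the initialization, covers all such weights, all inputs and all context lengths. Width may be much larger or much smaller than depth. Table 1 summarizes the bounds.

**Table 1.** Worst-case gradient amplification when each matrix moves by at most $B/\sqrt N$, for $1\le B\le N^{1/100}$. The lower bounds use wide feed-forward stacks.

| Setting | Amplification | Source |
|---|---|---|
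| Triangle inequality | at most $e^{O(\sqrt N)}$ | elementary |
| Smooth activation, bounded heads | at most $e^{CB}$ | Theorem 1 |
| Smooth activation | at least $ce^{cB}$ | Theorem 4(a) |
| ReLU | at least $c\exp(cB^{2/3}N^{1/6})$ | Theorem 4(b) |

## 2 Signal Propagation through Trained Transformers

### 2.1 Transformer Components

A state is $X=(x_1,\dots,x_L)$ with $x_i\in\mathbb R^d$, and $|X|=\max_i|x_i|$. We divide tokens by $\sqrt d$, so unit variance corresponds to $|x_i|=1$.

Each layer $n=0,\dots,N-1$ is an FFN block or an attention block, in any order. It has an input matrix $U_n$ and an output matrix $W_n$, initialized with independent $\mathcal N(0,1/d)$ entries. The rows of $U_n$ and the columns of $W_n$ are divided equally among $m$ *units*, which are neurons or heads. A *field* assigns a vector to each unit. For a vector $y$ and a field $G$, put
$$(A_ny)_u=\sqrt m\,(U_ny)_u,\qquad W_n\cdot G=m^{-1/2}\,W_n\,(G_u)_{u\le m}.$$
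The block output at token $i$ is $W_n\cdot H_n(X)_i$, with features $H_n$ defined as follows. Write $a_i=(A_nx_i)_u$.

**FFN block.** Here $U_n$ is $4d\times d$, $W_n$ is $d\times4d$, $m=4d$, and $H_n(X)_{i,u}=\phi(a_i)$.

**Attention block.** Here $U_n$ is $3d\times d$, $W_n$ is $d\times d$, and $m$ is the number of heads. With $a_i=(a_i^Q,a_i^K,a_i^V)$,
$$H_n(X)_{i,u}=\frac{\sum_j\pi_{ij}\,e^{\sigma\langle\chi(a_i^Q),\chi(a_j^K)\rangle}\,\chi(a_j^V)}{\sum_j\pi_{ij}\,e^{\sigma\langle\chi(a_i^Q),\chi(a_j^K)\rangle}}.$$
The *mask* $\pi$ is any row-stochastic matrix shared by all layers and heads. Bidirectional, causal and sliding-window attention are examples.

**Assumption (smooth activation, bounded heads).** The first three derivatives of $\phi$ are bounded. The map $\chi$ and its first three derivatives are bounded. Constants below depend only on these bounds, $\phi(0)$, $\sigma$, and the numbers $k,\varepsilon$ of Section 2.2.

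GeLU, SiLU and tanh qualify. So do two kinds of heads.

- *Normalized heads.* Take $\chi(a)=a/\sqrt{|a|^2+\varepsilon^2}$, as in QKV normalization (Zhuo et al., 2025). The usual logit scale is $\sigma=\sqrt{d/m}$. At fixed head dimension, our constants do not depend on the number of heads.
- *Plain heads, fixed in number.* On the event used below, $|a_i|\le C\sqrt m$, so $\chi(a)=a$ can be cut off without changing the model. With the µP logit scale, $\sigma$ is fixed and our constants do not depend on $d$. With the usual scale they depend on $d$, but not on $N$ or $L$.

### 2.2 The Entire Transformer Model

We use the DeepScaleLM scaling $\beta^2=k/N$ and $\lambda^2=1-k/N$. Input tokens have unit norm, and
$$\text{Pre-LN:}\quad x_{n+1,i}=\lambda x_{n,i}+\beta W_n\cdot H_n(\nu(X_n))_i,\qquad \nu(x)=\frac{x}{\sqrt{|x|^2+\varepsilon^2}},$$
$$\text{Post-LN:}\quad x_{n+1,i}=\frac{y}{|y|},\qquad y=\lambda x_{n,i}+\beta W_n\cdot H_n(X_n)_i .$$

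Training replaces $U_n,W_n$ by $U_n+\Delta^U_n$ and $W_n+\Delta^W_n$. We measure the change by
$$\|\Delta\|_N=\sqrt N\,\max_n\max\big(\|\Delta_n^U\|_{\rm op},\|\Delta_n^W\|_{\rm op}\big),$$
and call $\{\|\Delta\|_N\le B\}$ the *Depth-µP ball*. Let $J_{n\to n'}=\partial X_{n'}/\partial X_n$. In Post-LN, derivatives and gradients are taken tangent to the unit spheres.

### 2.3 Stability after Training

**Theorem 1.** *Under the assumption of Section 2.1 there are constants $C,N_0$ with the following property. Let $N\ge N_0$ and $d\ge\log N$. There is an event $\mathcal E$, determined by the initialization and of probability at least $1-e^{-d}$, on which the following hold for every $L$, mask and input, every $1\le B\le N^{1/100}$, and every $\Delta$ with $\|\Delta\|_N\le B$.*

*(a) Forward pass: $|X_n|\le CB$ for all $n$.*

*(b) Backward pass: for all $n\le n'$ and all $V$,*
$$e^{-CB}|V|\le|J_{n\to n'}V|\le e^{CB}|V|.$$
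*Hence the gradients $g_{n,i}=\partial\ell/\partial x_{n,i}$ of any differentiable loss $\ell(X_N)$ satisfy*
$$e^{-CB}\sum_i|g_{N,i}|\le\sum_i|g_{n,i}|\le e^{CB}\sum_i|g_{N,i}|.$$

*(c) No rank collapse: in Post-LN, if two tokens have the same mask row, their angle at the output is within a factor $e^{CB}$ of their angle at the input.*

Both $\Delta$ and the input may depend on the initial weights. In a bidirectional encoder, (c) applies to every pair of tokens.

### 2.4 Continuity of Gradients

Let $\dot X_N(\Delta)$ be the derivative of the output at weights $\Delta$, in an input direction $V$ and a weight direction $\dot\Delta$.

**Theorem 2.** *In the setting of Theorem 1 and on $\mathcal E$, let $\|\Delta\|_N,\|\Delta'\|_N\le B$, $|V|\le1$ and $\|\dot\Delta\|_N\le1$. Then*
$$|\dot X_N(\Delta)|\le e^{CB},\qquad|\dot X_N(\Delta)-\dot X_N(\Delta')|\le C_B\big(\|\Delta-\Delta'\|_N+1/N\big)^{c}.$$
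*Here $c>0$ is absolute, and $C_B$ depends only on $B$ and the model constants.*

Taking $\Delta'=0$ shows that the input-output Jacobian of a deep model stays close to its initial value on a ball of size-independent radius.

### 2.5 Method of Proof

We treat the initial weights as a rough signal and the trained change as a drift, and use the discrete sewing argument of Davie (2008). Two difficulties are specific to our setting.

The first is context length. A state has $Ld$ coordinates, but the concentration available at one token pays for a union bound over only $O(d)$ coordinates. We write softmax attention exactly as an average over short random tuples of tokens, and take the union bound over tuples (Appendices A and B).

The second is width. A coordinatewise nonlinearity has no dimension-free second derivative, because a vector can align with a single neuron. We show that no vector can do this in many layers. We then sew only down to groups of about $N^{1/10}$ layers, and handle finer scales by an $\ell^1$–$\ell^2$ inequality (Appendix C).

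## 3 Applications

### 3.1 Explaining Stable Training with $\beta^2=k/N$

**Corollary 3.** *Work in the setting of Theorem 1 and on $\mathcal E$.*

*(a) Suppose step $t$ of an optimizer changes each block matrix by at most $\tau_t/\sqrt N$ in operator norm, and $\sum_t\tau_t\le B$. Then Theorem 1 holds at every step.*

*(b) Let $\mathcal L$ be an average, over any data set, of losses $\ell(X_N)$ whose derivatives are bounded by $1$ and $1$-Lipschitz with respect to $|\cdot|$. Put $\mathfrak g=N^{-1/2}\sum_M\|\nabla_M\mathcal L\|_{\rm nuc}$, summed over the block matrices. Subtract from each matrix $\tau/\sqrt N$ times the polar factor of its gradient. If the step starts and ends in the ball of radius $B$, the loss decreases by at least*
$$\tau\big(\mathfrak g-C_B(\tau+1/N)^c\big).$$

*Proof.* Part (a) is the triangle inequality. In (b), the step is $\tau\dot\Delta$ with $\|\dot\Delta\|_N\le1$, and the initial derivative of $\mathcal L$ along $\dot\Delta$ is $-\mathfrak g$. By Theorem 2 and the chain rule, this derivative changes by at most $C_B(\tau+1/N)^c$ during the step. ∎

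Part (a) covers Muon with learning rate $\tau_t/\sqrt N$, and SGD with updates clipped at that size. Up to a constant, it also covers Adam with learning rate $\tau_t/(d\sqrt N)$, since Adam's normalized entries are bounded for the usual momentum parameters. There is no separate restriction on the number of steps, the batch size or the data. The embeddings and the output head may be trained freely, provided the inputs remain normalized.

The step in (b) is idealized Muon without momentum (Bernstein and Newhouse, 2024). Given $B$ and a lower bound on $\mathfrak g$, one value of $\tau$ guarantees the same decrease for all sufficiently large depths, all widths $d\ge\log N$ and all context lengths.

### 3.2 Explaining the Roles of the Radius and the Activation

**Theorem 4.** *Consider Pre-LN with $L=1$, only FFN layers and a deterministic input. Fix $N\ge N_0$ and $0<B\le\sqrt N$. With probability tending to one as $d\to\infty$, there is $\Delta$ with $\|\Delta\|_N\le B$ such that:*

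*(a) $\|J_{0\to N}\|\ge ce^{cB}$, if $\phi$ is nonconstant and satisfies the assumption of Section 2.1;*

*(b) $\|J_{0\to N}\|\ge c\exp(cB^{2/3}N^{1/6})$, if $\phi$ is ReLU.*

*Here $c>0$ depends only on $\phi,k,\varepsilon$.*

By (a), $N^{-1/2}$ is the exact order of the radius on which size-independent stability holds. By (b), the smoothness assumption cannot be dropped. ReLU and GeLU have similar moment formulae at initialization, but they behave very differently in the worst case over the ball. Theorem 4 constructs bad weights and does not assert that an optimizer finds them. Its proof is in Appendix D.

## 4 Related Works

**Signal Propagation.** The scale $N^{-1/2}$ has been studied at initialization for ResNets (Marion et al., 2022; Hayou and Yang, 2023) and for transformers (Noci et al., 2022; Kedia et al., 2024; Agazzi et al., 2026). Our bounds are less precise than a moment formula, but they hold simultaneously for all weights in the ball and all inputs.

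**Training with Residual Scale $N^{-1/2}$.** Zhang et al. (2022) prove stability and convergence for ReLU ResNets at this scale, up to a logarithm. Their convergence theorem needs width polynomial in depth and sample size. Their spectral bound for perturbed weights takes activation patterns independent of later layers, a restriction that the construction in Theorem 4(b) does not need to respect. Yang et al. (2024), Bordelon et al. (2024) and Yao et al. (2025) describe limiting training dynamics, and Zhang and Hayou (2026) prove that width and depth limits commute during training for linear ResNets. The closest transformer result we know is the one-step analysis of Yao et al. (2026), for a single head without normalization.

**Smaller Residual Scales.** At $\beta\asymp1/N$, the branch sizes are summable. This yields depth-independent smoothness (Large et al., 2024; Wong et al., 2026) and ordinary differential equation limits of training (Chaintron et al., 2026; Gibson and Reisinger, 2026). Theorem 2 is a local counterpart of those smoothness bounds at a scale where the sum diverges.

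**Rough Paths.** Bayer et al. (2023) bound the sensitivity of a ResNet by rough path norms of its weights and smoothness norms of its vector fields, in a given dimension. Friz et al. (2025) treat mean-field equations with rough common noise. We take the second-order expansion and its dyadic analysis from Davie (2008), and the use of vector fields as the driving signal from Bailleul and Riedel (2019). Splitting a vector into a spread part and a spike is standard in random matrix theory (Rudelson and Vershynin, 2008). Our contribution is to obtain estimates for the tangent dynamics that are uniform in width, context length and weight perturbation.

## 5 Conclusion

For smooth activations and bounded heads, the stability of the $N^{-1/2}$ residual scale extends from initialization to the whole Depth-µP ball, with constants independent of the size of the model.

The result has limits. We do not treat dropout, rotary embeddings, trained normalization gains, or width-uniform bounds for plain heads at the usual logit scale. Inside the ball the residual stream can change by order one, but each individual block changes little. Long practical runs may leave the ball. Finally, $N_0$, $C$ and $c$ are not optimized, so the theorems determine how the bounds scale and give no useful numerical certificate for a particular model.

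## Appendix A: Propagation through Transformer Components

### A.1 Conventions

Set
$$T=N^{1/50},\qquad n_0=\lceil T^5\rceil,\qquad R=\log N,\qquad\eta=1/200.$$
Thus $\beta\asymp T^{-25}$ and $T^{-1/4}=N^{-\eta}$. We take $N_0$ large enough to absorb powers of $R$ into small powers of $T$.

The symbol $\lesssim$ hides model constants. In a bound for fixed tuples of tokens, it may also hide a polynomial in their lengths. These lengths will have geometric tails, so averaging removes the polynomial.

For a field, $\|p\|_q=(\operatorname{avg}_u|p_u|^q)^{1/q}$. For fields indexed by an interval $I$ of layers, $\|p\|_{q,I}$ averages over $n\in I$ as well. We have
$$\|A_ny\|_2=|U_ny|,\qquad\langle g,W_n\cdot G\rangle=\operatorname{avg}_u\langle\xi_n(g)_u,G_u\rangle,\qquad\xi_n(g)_u:=\sqrt m\,(W_n^\top g)_u .$$

We use four standard facts.

1. A 1-Lipschitz function of a standard Gaussian vector exceeds its median by $x$ with probability at most $e^{-x^2/2}$.
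2. A standard Gaussian $p\times q$ matrix has norm above $\sqrt p+\sqrt q+x$ with probability at most $e^{-x^2/2}$.
3. The unit ball and unit sphere of an $n$-dimensional normed space have $\delta$-nets of size at most $(1+2/\delta)^n$.
4. A nonnegative martingale starting at $1$ ever exceeds $x$ with probability at most $1/x$.

Since $N\le e^d$, all $U_n,W_n$ have norm at most $10$ with probability at least $1-e^{-2d}$. We work on this event.

### A.2 Attention as an Average over Tuples

**Lemma A.1.** *For each token $i$ there is a law $P_i$ on tuples $\mathbf j=(j_1,\dots,j_r)$, with $j_1=i$, such that*
$$H_n(X)_{i,u}=\mathbb E_{\mathbf j\sim P_i}\,\psi_{n,r}(a_{j_1},\dots,a_{j_r}).$$
*The law does not depend on the layer, the weights or $X$, and $r$ has a fixed geometric distribution. The maps $\psi_{n,r}$ are deterministic and do not depend on $i$, $L$ or $\pi$. Their values at $0$ and their first three derivatives are $\lesssim1$.*

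*Proof.* The logits are bounded. Dividing the exponentials by a constant gives weights $K(a_i,a_j)\in[\kappa_0,1]$, with a constant $0<\kappa_0\le1/2$. Expand the denominator:
$$\Big(\sum_j\pi_{ij}K(a_i,a_j)\Big)^{-1}=\sum_{l\ge0}\Big(\sum_j\pi_{ij}\big(1-K(a_i,a_j)\big)\Big)^l .$$
With $j_2,j_3,\dots$ drawn independently from row $i$ of $\pi$, the head therefore equals
$$\sum_{r\ge2}\mathbb E\Big[K(a_i,a_{j_2})\,\chi(a^V_{j_2})\prod_{l=3}^r\big(1-K(a_i,a_{j_l})\big)\Big].$$
The $r$-th integrand and its first three derivatives are at most $Cr^3(1-\kappa_0)^r$. Draw $r$ with probability $\kappa_0(1-\kappa_0)^{r-2}$, and let $\psi_{n,r}$ be the integrand divided by this probability. In an FFN layer, take $\psi_{n,r}=\phi(a_{j_1})$. ∎

### A.3 LayerNorm and the Tangent Recursion

Both placements of the normalization are instances of
$$x_{n+1,i}=\lambda x_{n,i}+\beta\,\gamma(x_{n,i})\,W_n\cdot H_n(\nu(X_n))_i .\tag{1}$$
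For Pre-LN, $\gamma=1$. For Post-LN, take $\nu(x)=x/|x|$ and $\gamma(x)=|x|$ on the shell $\frac12\le|x|\le2$, extended by a smooth radial cutoff. While the tokens stay in this shell, $\nu(X_n)$ is the Post-LN state. In both cases $\nu$, $\gamma$ and their first three derivatives are bounded independently of $d$.

Differentiate (1), with trained weights, in an input direction and a weight direction $\dot\Delta$. Write $z=(x,v)$ for a token and its tangent, $|z|=|x|+|v|$, and $Z=(X,V)$. States and tuples carry the maximum norm over tokens. We always have $|v|\le2$. On this set the maps
$$\omega(z)=(\nu(x),D\nu(x)v),\qquad\Gamma(z)(p,q)=\big(\gamma(x)p,\ \gamma(x)q+D\gamma(x)[v]\,p\big)$$
are bounded and have two bounded derivatives.

Let $\operatorname{cl}(b)$ be $b$ times a smooth cutoff in $|b|/T$, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. It has two bounded derivatives, and $|b-\operatorname{cl}(b)|\lesssim(|b|-T)_+$.

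For a tuple $\mathbf z=(z_1,\dots,z_r)$, let $\alpha=(a,b)$ collect the fields $(a_l,b_l)=A_n\omega(z_l)$. Clipping each $b_l$ separately, define
$$\Psi(a,b)=\big(\psi_{n,r}(a),\,D\psi_{n,r}(a)\operatorname{cl}(b)\big),\qquad G_n(\mathbf z)=\Gamma(z_1)\Psi(\alpha),\qquad f_n(Z)_i=\mathbb E_{\mathbf j\sim P_i}W_n\cdot G_n(Z_{\mathbf j}).$$
These involve only the initial weights.

Now let $1\le B\le T$, $\|\Delta\|_N\le B$ and $\|\dot\Delta\|_N\le1$. The matrices $\Delta^U,\dot\Delta^U$ change $\alpha$ into $(\hat a,\hat b)=\alpha+\kappa$. The field $\kappa$ is bilinear in these matrices and the $\omega(z_l)$, and $\|\kappa\|_2\lesssim B\beta$. Put
$$\hat G_n=\Gamma(z_1)\Psi(\alpha+\kappa),\qquad\boldsymbol\Delta_n\cdot(p,q)=(\Delta^W_n\cdot p,\ \Delta^W_n\cdot q+\dot\Delta^W_n\cdot p),$$
so that $\|\boldsymbol\Delta_n\|\lesssim B\beta$. The exact recursion is
$$Z_{n+1}-Z_n=\beta f_n(Z_n)+\Theta_n+\beta(W_n+\boldsymbol\Delta_n)\cdot\mathsf e_n,\tag{2}$$
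with drift
$$\Theta_n=(\lambda-1)Z_n+\beta\,\mathbb E\big[\boldsymbol\Delta_n\cdot\hat G_n+W_n\cdot(\hat G_n-G_n)\big].$$
The clipping error $\mathsf e_{n,i}$ is an average over $\mathbf j\sim P_i$ of fields of pointwise size $\lesssim\sum_{j\in\mathbf j}(|\hat b_{n,j}|-T)_+$.

### A.4 Bounds for One Layer

Let $w(\alpha)=1+\sum_l\min(|b_l|,T)$. Differentiation gives $\|D\Psi\|,\|D^2\Psi\|\lesssim w(\alpha)$. For two points put $w=w(\alpha)+w(\alpha')$ and $\mu=\min(|\alpha-\alpha'|,1)$. The weight is at most $w$ on the segment between them. Hence
$$|\Psi(\alpha)|\lesssim1+|\alpha|,\qquad\|D\Psi(\alpha)-D\Psi(\alpha')\|\lesssim w\mu,\qquad|\Psi(\alpha)-\Psi(\alpha')|\lesssim|\alpha-\alpha'|+w\mu.\tag{3}$$
The last bound uses that $D\psi_{n,r}$ is both bounded and Lipschitz.

For $\delta=|\mathbf z'-\mathbf z|\le1$, let $\mathrm{Rem}_n=G_n(\mathbf z')-G_n(\mathbf z)-DG_n(\mathbf z)(\mathbf z'-\mathbf z)$. Since $w\lesssim T$ and $\|\alpha-\alpha'\|_2\lesssim\delta$, the chain and product rules give
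$$\|G_n\|_2\lesssim1,\qquad\|DG_n\,y\|_2\lesssim T\sum_l|y_l|,\qquad\|\mathrm{Rem}_n\|_2\lesssim T\delta,\qquad\|\mathrm{Rem}_n\|_1\lesssim T\delta^2.\tag{4}$$

## Appendix B: Propagation through Groups of Layers

### B.1 Spread Fields

Call fields $(p_n)_{n\in I}$ *$t$-spread* if $|p|\le p'+p''$ for nonnegative fields satisfying
$$p'\le R,\qquad\|p'\|_{6,I}\le C,\qquad\|p''\|_{2,I}\le C\sqrt{t/|I|}.$$
A sequence is *predictable* if its $n$-th term depends only on the initial weights of layers before $n$.

**Lemma B.1.** *Fix $I$ and $t\ge1$. Each of the following holds with probability at least $1-e^{-td}$.*

*(a) For given predictable unit vectors $y_n$, the fields $A_ny_n$ are $t$-spread. The same statement holds for $\xi_n(y_n)$.*

*(b) Let $S$ be deterministic, and let each field $p_n$ depend only on $U_n$ and earlier layers. If $\|p\|_{2,I}\le S$, then every initial partial sum of $\sum_{n\in I}W_n\cdot p_n$ has norm at most $CS\sqrt{t|I|}$.*

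*Proof.* (a) By predictability, the vectors $\sqrt d\,U_ny_n$ are independent standard Gaussians. Each unit carries a centered Gaussian vector $a$ with $\mathbb E|a|^2\le4$. Thus $\mathbb E|a|^6\lesssim1$ and $\mathbb E(|a|-R)_+^2\le N^{-2}$.

Consider the $\|\cdot\|_{2,I}$ distance from the fields to the set $\{p:|p|\le R,\ \|p\|_{6,I}\le C\}$. Truncation at $R$ and Markov's inequality show that its median is at most $2/N$. It is a $(d|I|)^{-1/2}$-Lipschitz function of the Gaussians, so fact 1 proves the claim. The proof for $\xi_n$ is identical.

(b) For a unit vector $g$, the increment $\langle g,W_n\cdot p_n\rangle$ is conditionally $\mathcal N(0,\|p_n\|_2^2/d)$. Apply fact 4 to the exponential martingale. The probability that $\|p\|_{2,I}\le S$ and some partial sum exceeds $x$ is at most $\exp(-x^2d/(2S^2|I|))$. Take a union bound over a $\frac12$-net of vectors $g$. ∎

Apply (a) with $t\asymp R$ to all intervals and to all constant sequences from a $1/N$-net of the sphere. Add the net error to $p''$. With probability at least $1-e^{-2d}$ we obtain:

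**(S)** For every unit vector $y$ and every interval, $A_ny$ and $\xi_n(y)$ are $O(R)$-spread.

Testing against a unit vector $g$ and splitting $\xi_n(g)$ then gives, for *arbitrary* fields $p_n$,
$$\Big|\sum_{n\in I}W_n\cdot p_n\Big|\lesssim R\sum_{n\in I}\|p_n\|_1+\Big(R\sum_{n\in I}\|p_n\|_2^2\Big)^{1/2}.\tag{5}$$

Suppose now that $|I|\ge n_0$ and that $p,q\ge0$ are $t$-spread with $t\lesssim R$. Then $\|p''\|_{2,I}\lesssim\sqrt R\,T^{-5/2}$. Since $\min(p'',T)^6\le T^4(p'')^2$, we have $\|\min(p,T)\|_{6,I}\lesssim1$. In particular, the weight of a fixed tuple satisfies $\|w\|_{6,I}\lesssim1$. For $\delta\le1$ it follows that
$$\|wp\|_{2,I}\lesssim1,\qquad\|wp\min(\delta q,1)\|_{2,I}\lesssim\delta+1/T.\tag{6}$$
Indeed, apply Hölder's inequality to $wp\lesssim wp'+Tp''$ and to
$$wp\min(\delta q,1)\lesssim\delta wp'q'+TRq''+Tp''.$$

### B.2 First- and Second-Order Sums

A *level* is a number $h=2^jn_0/N\le1$ with $j\ge0$. An interval has level $h$ if it contains $hN$ layers. Put $\rho=\rho(h)=\sqrt{h\log(e/h)}$.

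Choose deterministic finite sets $\mathcal G_h\subset\{|v|\le2\}$ with three properties: $\mathcal G_h$ is an $h$-net of $\{|x|\le1/h,\ |v|\le2\}$; it contains $\mathcal G_{2h}$; and $\log|\mathcal G_h|\lesssim d\log(e/h)$. For an interval $J$ starting at $s$, define
$$F_J(Z)=\beta\sum_{n\in J}f_n(Z),\qquad\mathbb F_J(Z)=\beta\sum_{n\in J}Df_n(Z)\,F_{[s,n)}(Z).$$

**Lemma B.2.** *Outside an additional event of probability $e^{-2d}$, the following bounds hold. They are simultaneous over intervals $J$ of any level $h$, all $L$ and $\pi$, all $Y$, and all $Z,Z'$ with tokens in $\mathcal G_h$ and $|Z-Z'|\le\delta\le1$:*
$$|F_J(Z)|\lesssim\rho,\qquad|DF_J(Z)Y|\lesssim\rho|Y|,\qquad|\mathbb F_J(Z)|\lesssim\rho^2,$$
$$|F_J(Z')-F_J(Z)-DF_J(Z)(Z'-Z)|\lesssim\rho\,\delta(\delta+1/T),$$
$$|\mathbb F_J(Z')-\mathbb F_J(Z)|\lesssim\rho^2(\delta+1/T).$$

*Proof.* **The union bound.** Fix the following data:

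- the interval $J$;
- grid tuples $\mathbf z,\mathbf z'$ of length $r$, and $\bar{\mathbf z},\bar{\mathbf z}'$ of length $\bar r$;
- a slot $l\le r$;
- a point of a $\frac12$-net of the unit sphere of $\mathbb R^{2d}$.

It suffices to take $\delta=\max(|\mathbf z-\mathbf z'|,|\bar{\mathbf z}-\bar{\mathbf z}'|)\le1$. For each choice we use Lemma B.1 a total of $O(r+\bar r)$ times, with $t=C(r+\bar r)\log(e/h)$. There are at most $N^2\le e^{2d}$ intervals. For large $C$, the failure probabilities over all choices and lengths sum to at most $e^{-2d}$. Neither $L$ nor $\pi$ enters this count.

**Features.** Let $y_n$ be one of the predictable sequences specified below, let $y_*=\max_{n\in J}|y_n|$, and let $D_l$ denote the derivative in slot $l$. We claim
$$\|D_lG_n(\mathbf z)y_n\|_{2,J}\lesssim y_*,\qquad\|(D_lG_n(\mathbf z')-D_lG_n(\mathbf z))y_n\|_{2,J}\lesssim y_*(\delta+1/T),$$
$$\|G_n(\mathbf z')-G_n(\mathbf z)\|_{2,J}\lesssim\delta,\qquad\|\mathrm{Rem}_n\|_{2,J}\lesssim\delta(\delta+1/T).\tag{7}$$

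First omit $\Gamma$. Apply Lemma B.1(a) to the directions of the components of $D\omega(z_l)y_n$ and $(D\omega(z_l')-D\omega(z_l))y_n$. These vectors have norms $\lesssim y_*$ and $\lesssim\delta y_*$. By (S), $|\alpha'-\alpha|\lesssim\delta q$, where $q$ is a sum of spread fields. The first and third bounds follow from the first part of (6).

The expression in the second bound equals
$$(D\Psi(\alpha')-D\Psi(\alpha))\,A_nD\omega(z_l)y_n+D\Psi(\alpha')\,A_n(D\omega(z'_l)-D\omega(z_l))y_n,$$
and (3) and (6) bound both terms. For the fourth bound, the Taylor remainder of $\Psi$ is $\lesssim w\,\delta q\min(\delta q,1)$. The remainder of $\omega$ contributes $D\Psi(\alpha)A_n$ applied to fixed vectors of norm $\lesssim\delta^2$. Again (6) applies.

Finally, $\Gamma$ does not depend on the layer or unit and has two bounded derivatives. The product rule and $\|\Psi(\alpha)\|_2\lesssim1$ therefore preserve all four bounds.

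**Sums.** We have $\beta\sqrt{t|J|}\lesssim\rho$. Lemma B.1(b) thus turns a deterministic bound $S$ on the features into a bound $\lesssim\rho S$ on their partial sums, weighted by $\beta W_n$.

Take $y_n$ equal to the fixed net point. Together with (4) and (7), this proves the three assertions about $F_J$ for individual tuples. The derivative bound extends to all directions by linearity.

Next take $y_n=\beta\sum_{s\le n'<n}W_{n'}\cdot G_{n'}(\bar{\mathbf z})$, and define $y_n'$ from $\bar{\mathbf z}'$ in the same way. These sequences are predictable. By the bounds just proved, $|y_n|\lesssim\rho$ and $|y_n'-y_n|\lesssim\rho\delta$. Apply (7) to $y_n$, and at $\mathbf z'$ to $y'_n-y_n$. Lemma B.1(b) shows that
$$\beta\sum_{n\in J}W_n\cdot D_lG_n(\mathbf z)y_n\tag{8}$$
has norm $\lesssim\rho^2$, and differs from its primed version by $\lesssim\rho^2(\delta+1/T)$.

**Averaging.** The vector $F_J(Z)_i$ is the average over $\mathbf j\sim P_i$ of the first-order sum for $Z_{\mathbf j}$. To obtain $\mathbb F_J(Z)_i$, take (8) with $\mathbf z=Z_{\mathbf j}$ and $\bar{\mathbf z}=Z_{\bar{\mathbf j}}$, average over $\bar{\mathbf j}\sim P_{j_l}$, sum over $l$, and average over $\mathbf j$. This uses linearity in $y_n$ and the fact that $P_i$ does not depend on $n$. All moments of the tuple lengths are bounded, so the lemma follows. ∎

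Let $\mathcal E$ be the event on which the operator norm bounds, (S) and Lemma B.2 hold. Its probability is at least $1-3e^{-2d}\ge1-e^{-d}$. Appendix C is deterministic on $\mathcal E$.

## Appendix C: Propagation through the Entire Trained Model

### C.1 Drift and Fine Scales

Let $1\le B\le T$, $\|\Delta\|_N\le B$ and $\|\dot\Delta\|_N\le1$. Call a solution of (2) *tame* on $I$ if, for all $n,n'\in I$,
$$|X_n|\le B+1,\qquad|V_n|\le2,\qquad|Z_n-Z_{n'}|\le(T/N)^{1/4}\ \text{ when }|n-n'|\le\sqrt N.$$
One step from such a state has size $\lesssim\beta$, because the unclipped features are also bounded in $\|\cdot\|_2$.

Let $J=[s,s')$ have level $h$, with $(B+1)h\le1$. Round the tokens of $Z_s$ to $\mathcal G_h$ and call the result $Z^J$. Put
$$\Xi_J=F_J(Z^J)+\mathbb F_J(Z^J),\qquad\Theta_J=\sum_{n\in J}\Theta_n .$$
Divide $J$ into consecutive *cells* of $n_0$ layers.

**Lemma C.1.** *Suppose $Z$ is tame on $J$.*

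*(a) We have $|\Theta_J|\lesssim Bh$. Let $Z'$ be another tame solution, with $\|\Delta'\|_N\le B$ and the same $\dot\Delta$. If $\|\Delta-\Delta'\|_N$ and $\max_{n\in J}|Z_n-Z_n'|$ are at most $\delta\le1$, then*
$$|\Theta_J-\Theta'_J|\lesssim Bh(\delta^{1/3}+1/T).$$

*(b) We have*
$$\Big|Z_{s'}-Z_s-\sum_{\text{cells }K\subset J}\Xi_K-\Theta_J\Big|\lesssim T^{-1/4}\sqrt h .$$

*Proof of (a).* Fix a tuple of token indices. Let $w$ be the sum of the weights at $\alpha$ and $\alpha+\kappa$, along one or both paths.

Within a cell, the fields $b$ and $\hat b$ differ by $O(n_0\beta)$ in $\|\cdot\|_2$ from the field $b$ evaluated at the cell's first state. That field is spread by (S). Since $T^4n_0^2\beta^2\lesssim1$, the argument before (6) gives $\|w\|_{6,J}\lesssim1$.

Suppose $|p_n|\lesssim w\mu q$ for arbitrary fields $q\ge0$ and $0\le\mu\le1$. Test against a unit vector $g$, split $\xi_n(g)$ by (S), and use Hölder's inequality with exponents $6,6,6,2$. This gives
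$$\beta\Big|\sum_{n\in J}W_n\cdot p_n\Big|\lesssim\beta|J|\,\big(\|\mu\|_{6,J}+1/T\big)\,\|q\|_{2,J}.\tag{9}$$

Now $\hat G_n-G_n=\Gamma\int_0^1D\Psi(\alpha+\tau\kappa)\kappa\,d\tau$ has size $\lesssim w|\kappa|$. By (9) with $\mu=1$, it contributes $\lesssim B\beta^2|J|\asymp Bh$. The other terms of $\Theta_n$ are $\lesssim B\beta^2$ per layer. This proves the first claim.

For the comparison, take $\mu=\min(|\alpha-\alpha'|+|\kappa-\kappa'|+\delta,\,1)$. Then
$$\|\mu\|_{6,J}\le\|\mu\|_{2,J}^{1/3}\lesssim\delta^{1/3},\qquad\|\kappa-\kappa'\|_2\lesssim B\beta\delta.$$
By (3), the two versions of $\hat G_n-G_n$ differ by $\lesssim w|\kappa-\kappa'|+w\mu|\kappa|$, and (9) applies to both terms. Also by (3), $\|\hat G_n-\hat G'_n\|_{2,J}\lesssim\delta^{1/3}$. Together with $\|\boldsymbol\Delta_n-\boldsymbol\Delta_n'\|\lesssim\beta\delta$ and $1-\lambda\le\beta^2$, this bounds the remaining terms. Average over the tuple. ∎

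*Proof of (b).* **Clipping error.** Let $C_0$ bound $|D\nu(x)v|$, and put $S_{n,j}=\|(|\hat b_{n,j}|-C_0R)_+\|_2$. Cut $J$ into $O(1+h\sqrt N)$ pieces of at most $\sqrt N$ layers. On each piece, compare with its first state. By (S) and tameness, the sum of $S_{n,j}^2$ over a piece is
$$\lesssim R+\sqrt N\big((T/N)^{1/2}+B^2\beta^2\big)\lesssim T^{1/2}.$$
Thus, for every token $j$,
$$\sum_{n\in J}S_{n,j}^2\lesssim\Sigma:=T^{1/2}(1+h\sqrt N).$$

Since $T\ge2C_0R$, the quantity $(|b|-T)_+$ is bounded both by $(|b|-C_0R)_+$ and by $\frac2T(|b|-C_0R)_+^2$. Averaging over tuples gives, for every $i$,
$$\sum_{n\in J}\|\mathsf e_{n,i}\|_2^2\lesssim\Sigma,\qquad\sum_{n\in J}\|\mathsf e_{n,i}\|_1\lesssim\Sigma/T .$$
Use (5), Cauchy–Schwarz and $\beta\lesssim\sqrt h\,T^{-5/2}$ to obtain
$$\beta\Big|\sum_{n\in J}W_n\cdot\mathsf e_{n,i}\Big|\lesssim\frac{\beta R\Sigma}{T}+\beta\sqrt{R\Sigma}\lesssim T^{-1/4}\sqrt h,\qquad\beta^2\sum_{n\in J}\|\mathsf e_{n,i}\|_2\lesssim T^{-12}\sqrt h.\tag{10}$$
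As $\|\boldsymbol\Delta_n\|\lesssim T\beta$, the last term of (2) sums to $O(T^{-1/4}\sqrt h)$.

**Expansion inside a cell.** Let $n$ lie in a cell $K$ starting at $s_K$. Then $|Z_n-Z^K|\lesssim n_0\beta$. Put
$$\zeta_n=Z_n-Z^K-F_{[s_K,n)}(Z^K).$$
By (4), $f_n$ is $O(T)$-Lipschitz, and we also have $|\Theta_n|\lesssim TB\beta^2$. Summing (2) within the cell gives
$$|\zeta_{n,i}|\lesssim T^{11}\beta^2+\beta\sum_{n'\in K}\|\mathsf e_{n',i}\|_2 .$$

With $\mathrm{Rem}_n$ taken between the tuples of $Z^K$ and $Z_n$,
$$f_n(Z_n)=f_n(Z^K)+Df_n(Z^K)F_{[s_K,n)}(Z^K)+Df_n(Z^K)\zeta_n+W_n\cdot\mathbb E\,\mathrm{Rem}_n .$$
Multiply by $\beta$ and sum over $J$. The first two terms give $\sum_K\Xi_K$.

For the third term use (4), summing over layers before averaging over tuples. By (10), it contributes
$$\lesssim\beta T\Big(|J|T^{11}\beta^2+n_0\beta\max_j\sum_{n\in J}\|\mathsf e_{n,j}\|_2\Big)\lesssim hT^{12}\beta+T^{-6}\sqrt h .$$

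For the fourth term, (4) gives $\|\mathrm{Rem}_n\|_1\lesssim T^{11}\beta^2$ and $\|\mathrm{Rem}_n\|_2\lesssim T^6\beta$. By (5), it contributes $\lesssim hRT^{11}\beta+\sqrt{hR}\,T^6\beta$. Since $\beta\asymp T^{-25}$, all these errors are $O(T^{-1/4}\sqrt h)$. ∎

### C.2 A Short Segment

**Proposition C.2.** *There is a constant $c_0>0$ with the following property. Let $1\le B\le T$, $\|\Delta\|_N\le B$, $\|\dot\Delta\|_N\le1$, $|X_s|\le B$ and $|V_s|\le1$. Let $h_0\ge N^{-1/2}$ be a level with $Bh_0\le c_0$, and put $s'=s+h_0N$. Then*
$$|Z_n-Z_s|\lesssim\rho(h_0)+Bh_0\qquad\text{for }s\le n\le\min(s',N).\tag{11}$$
*If $s'\le N$, the solution is tame on $J=[s,s')$ and*
$$|Z_{s'}-Z_s-\Xi_J-\Theta_J|\lesssim Bh_0^{1+\eta/2}+T^{-1/4}\sqrt{h_0}.\tag{12}$$

*Proof.* Assume tameness on $[s,t)$, where $t\le\min(s',N)$. We will extend it to $[s,t]$. Consider the dyadic intervals $[s+jhN,\,s+(j+1)hN)$ of all levels that lie in $[s,t)$. For such an interval $I$ of level $h$, let
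$$Q_I=\sum_{\text{cells }K\subset I}\Xi_K-\Xi_I.$$
We show by induction on the level that $|Q_I|\le Bh$. For a cell, $Q_I=0$.

Let $I$ have halves $I_1,I_2$, and write $Z^0,Z^1,Z^2$ for $Z^I,Z^{I_1},Z^{I_2}$. All their tokens lie in $\mathcal G_{h/2}$, and $|Z^1-Z^0|\lesssim h$. Apply Lemmas B.2 and C.1 and the induction hypothesis on $I_1$. This gives
$$\delta:=|Z^2-Z^0|\lesssim\rho+Bh,\qquad|Z^2-Z^0-F_{I_1}(Z^0)|\lesssim\rho^2+Bh+T^{-1/4}\sqrt h .$$
In particular, $\delta\le1$ when $c_0$ is small.

At a fixed state, $\mathbb F_I=\mathbb F_{I_1}+\mathbb F_{I_2}+DF_{I_2}F_{I_1}$. Hence
$$\begin{aligned}\Xi_{I_1}+\Xi_{I_2}-\Xi_I={}&\big[F_{I_1}(Z^1)-F_{I_1}(Z^0)\big]+\sum_{l=1,2}\big[\mathbb F_{I_l}(Z^l)-\mathbb F_{I_l}(Z^0)\big]\\&+\big[F_{I_2}(Z^2)-F_{I_2}(Z^0)-DF_{I_2}(Z^0)(Z^2-Z^0)\big]\\&+DF_{I_2}(Z^0)\big[Z^2-Z^0-F_{I_1}(Z^0)\big].\end{aligned}$$
Use Lemma B.2, together with $Bh\le1$ and $1/T\le T^{-1/4}\le h^\eta$. The right side is
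$$\lesssim\rho^3+\rho Bh+\rho^2h^\eta\lesssim Bh^{1+\eta/2}.$$

The vector $Q_I$ is the sum of these differences over the dyadic subintervals of $I$ above the cell level. There are $h/h'$ such subintervals of level $h'$. Summing the geometric series gives $|Q_I|\le CBh^{1+\eta/2}$, with $C$ independent of the level. Since $h\le c_0$, this is at most $Bh$ for small $c_0$. The induction on levels is complete.

The increment of $Z$ over any dyadic interval is therefore $\lesssim\rho(h)+Bh$. Any $[n,n')\subset[s,t)$ is a union of at most two dyadic intervals per level and at most $2n_0$ further layers. With $h=(n'-n)/N$, we get
$$|Z_{n'}-Z_n|\lesssim\rho(h)+Bh+n_0\beta .$$
This is at most $1/2$ for small $c_0$ and large $N_0$. When $n'-n\le\sqrt N$, it is $O(\sqrt R\,N^{-1/4})$, which is below $(T/N)^{1/4}$. So tameness extends to $[s,t]$.

Induction on $t$ now proves (11), because $n_0\beta\lesssim\rho(h_0)$. Lemma C.1(b) and the bound on $Q_J$ give (12). ∎

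### C.3 Proof of Theorem 1

Choose a level $h_0\in(c_1/(2B),\,c_1/B]$, where $c_1$ is a small constant. Cut the model into segments of $h_0N$ layers, the last possibly shorter. In Post-LN, restart (1) from the normalized state at the start of each segment. By (11), the tokens stay in the shell $\frac12\le|x|\le2$.

**Forward pass.** Only Pre-LN needs an argument. Let $M_j$ be $B+|X|$ at the start of segment $j$. As long as $M_jh_0\le c_0$ and $M_j\le T$, we may use (11) with $M_j$ in place of $B$:
$$M_{j+1}\le(1+Ch_0)M_j+C\rho(h_0).$$
There are at most $2/h_0$ segments. Thus $M_j\le C'(B+\rho(h_0)/h_0)$, with $C'$ independent of $c_1$, and
$$M_jh_0\le C'(c_1+\rho(c_1)).$$
Fix $c_1$ so that this is sufficiently small. Then $M_j\lesssim B\le\sqrt T$, so both conditions persist for large $N_0$. The same bounds hold inside the segments. This proves (a), and allows a segment to start at any layer.

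**Backward pass.** Take $\dot\Delta=0$ and $|V_s|=1$. By (11), the tangent changes by at most $1/2$ over a segment. In Post-LN this includes the final normalization, because $\omega$ is Lipschitz and $D\nu(x)v=v$ for $|x|=1$ and $v\perp x$. Each segment therefore multiplies $|V|$ by a factor in $[\frac12,\frac32]$.

Any $[n,n')$ is a union of $O(B)$ segments, which proves the Jacobian bounds. The Jacobians are invertible, and $\sum_i|g_i|$ is the norm dual to $|\cdot|$. The gradient bounds follow by transposition.

**Rank collapse.** Suppose tokens $i,j$ share a mask row. Add a probe token with that row, to which no token attends. This is allowed because $\mathcal E$ covers all lengths and masks. The output of the probe, as a function of its input, is a map $\Phi:S^{d-1}\to S^{d-1}$. It satisfies $\Phi(x_{0,i})=x_{N,i}$ and $\Phi(x_{0,j})=x_{N,j}$.

By (b), the singular values of $D\Phi$ lie in $[e^{-CB},e^{CB}]$. So $\Phi$ is a local diffeomorphism of a compact manifold, hence a covering map. Since $d\ge3$, the sphere is simply connected and $\Phi$ is a diffeomorphism. Both $\Phi$ and its inverse are then $e^{CB}$-Lipschitz for angular distance. ∎

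### C.4 Proof of Theorem 2

The tangent is linear in $(V,\dot\Delta)$. By (11), each segment of Section C.3 multiplies $\max(|V|,1)$ by at most $3/2$. This proves the first bound, at every layer. Integrating it along the line from $\Delta$ to $\Delta'$ gives
$$|X_n-X'_n|\le e^{CB}\epsilon,\qquad\epsilon:=\|\Delta-\Delta'\|_N .$$

From now on constants may depend on $B$. Rescale $(V,\dot\Delta)$ so that the tangents stay below $1$. Choose a level $h$ with
$$\max(\sqrt\epsilon,N^{-\eta})\le h\le2\max(\sqrt\epsilon,N^{-\eta}).$$
We may assume that this maximum is small in terms of $B$, since otherwise the first bound implies the claim.

Cut the model into segments of level $h$. On segment $j$, let $\Lambda_j$ and $\Lambda'_j$ be the affine maps from incoming to outgoing tangent in the two networks. Feed the same $V$, with $|V|\le1$, to both.

The starting states differ by $O(h^2)$, their roundings by $O(h)$, and the paths by $O(\rho)$. Note also that $T^{-1/4}\le h$. Lemmas B.2 and C.1(a) give
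$$|\Xi_J-\Xi'_J|\lesssim\rho h,\qquad|\Theta_J-\Theta_J'|\lesssim h\rho^{1/3}.$$
By (12), followed by the Lipschitz map $\omega$ in Post-LN,
$$|\Lambda_j(V)-\Lambda'_j(V)|\lesssim h^{1+\eta/2}.$$
On a last incomplete segment, (11) bounds this difference by $O(\rho)$.

The actual tangents at the segment boundaries satisfy
$$V_{j+1}-V'_{j+1}=\big[\Lambda_j(V_j)-\Lambda'_j(V_j)\big]+D\Lambda'_j\,(V_j-V'_j).$$
Products of consecutive linear parts $D\Lambda_j'$ are bounded by Theorem 1(b). In Post-LN, the first factor is bounded on the ambient space and maps into the tangent space, where that theorem applies.

Summing over the $O(1/h)$ segments gives a total difference $\lesssim h^{\eta/2}+\rho$. This is $\lesssim(\epsilon+1/N)^{\eta^2/2}$. ∎

## Appendix D: Proof of Theorem 4

Take a unit vector $v_0\perp x_0$, and let $v_n=J_{0\to n}v_0$. We build $\Delta$ layer by layer, so that $(x_n,v_n)$ is predictable. We maintain the following limits in probability as $d\to\infty$:
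$$|x_n|\to t_n,\qquad|v_n|\to u_n>0,\qquad\langle x_n,v_n\rangle\to0 .$$

Put $\hat v=v_n/|v_n|$. Conditionally on earlier layers, the triples
$$(a,b,\xi)=\big(A_n\nu(x_n),\ A_nD\nu(x_n)v_n,\ \xi_n(\hat v)\big)$$
are independent and identically distributed Gaussians across neurons. Their covariance tends to a diagonal matrix. When $t_n\asymp1$, the limiting standard deviations are of order $1$, $u_n$ and $1$. Below, $\mathbb E$ refers to this limiting law.

Let $p$ and $q$ be the forward and tangent features of a neuron. In both constructions, $p$ is even and $q$ is odd under $(b,\xi)\mapsto(-b,-\xi)$. By the law of large numbers, the averages of $pq$ and $\xi p$ tend to zero.

The matrix $(I-\hat v\hat v^\top)W_n$ is conditionally independent of the triples. It asymptotically preserves the inner products of $p$ and $q$, and maps them to vectors asymptotically orthogonal to $x_n$ and $v_n$. The three limits therefore persist at layer $n+1$. Before adding any contribution from $\Delta^W_n$, we have
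$$t_{n+1}^2=\lambda^2t_n^2+\beta^2\,\mathbb Ep^2,\qquad u_{n+1}\ge\lim\langle\hat v,v_{n+1}\rangle=\lambda u_n+\beta\,\mathbb E[\xi q].$$
In both constructions $\mathbb Ep^2\lesssim1$. Since $\lambda^N\gtrsim1$, it follows that $t_n\asymp1$ at every layer.

**(a) Smooth activation.** Here $p=\phi(a)$ and $q=\phi'(a)b$. We have $\mathbb E[\xi q]=0$, and $\mathbb Eq^2\gtrsim u_n^2$ because $\phi$ is nonconstant. Let $\hat q$ be the unit vector along $(q_u)_u$, and take
$$\Delta^U_n=0,\qquad\Delta^W_n=BN^{-1/2}\,\hat v\hat q^\top.$$
This adds $o(1)$ to $x_{n+1}$ and adds $\beta BN^{-1/2}\|q\|_2\,\hat v$ to $v_{n+1}$. Hence $u_{n+1}\ge(\lambda+cB/N)u_n$, and $u_N\ge ce^{cB}$ after adjusting $c$.

**(b) ReLU.** Let $\tau=c(B/\sqrt N)^{2/3}$, and set
$$a'=\begin{cases}\tau\,\operatorname{sign}(\xi b),&|a|\le\tau,\\ a,&|a|>\tau.\end{cases}$$
Then $\mathbb E(a'-a)^2\lesssim\tau^3$. Take $\Delta^W_n=0$ and
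$$\Delta_n^U=m^{-1/2}\,(a'-a)\,\nu(x_n)^\top/|\nu(x_n)|^2.$$
For small $c$, its norm is at most $B/\sqrt N$ with probability tending to one. It changes $a$ into $a'$ and changes $b$ by $o(1)$ in $\|\cdot\|_2$. Almost surely no $a'$ vanishes, so the Jacobian exists.

Up to this negligible error, $p=(a')_+$ and $q=b\,\mathbf 1\{a'>0\}$. These have the required parities, and
$$\mathbb E[\xi q]=\mathbb P(|a|\le\tau)\;\mathbb E(\xi b)_+\gtrsim\tau u_n .$$
Hence $u_{n+1}\ge(\lambda+c\beta\tau)u_n$. After adjusting $c$, we obtain $u_N\ge c\exp(cB^{2/3}N^{1/6})$.

In both cases $\|J_{0\to N}\|\ge|v_N|$, which exceeds $u_N/2$ with probability tending to one. ∎
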